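# Sharp Limits on Selecting Among Many Heuristics with Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $k$ black-box randomized heuristics for an optimization problem. Streeter and Smith observe that random selection cannot be beaten at reaching one hard quality threshold, and they propose to maximize the number of solutions above an easier threshold instead. We determine how well both tasks can be performed when $k$ is large.

For the first task, we allow arbitrary continuous quality distributions and average the slowdown relative to the best heuristic over thresholds, uniformly in the logarithm of their rarity. As $k$ and the range of thresholds grow, the minimax average slowdown is $(\gamma+o(1))k$, where $\gamma=\max_{h>0}(1-e^{-h})^2/h=0.4072\ldots$. Random selection has worst-case average slowdown $k$.

For the second task, suppose the best success probability $p$ is known. We find the minimax regret over $n$ runs up to a factor $1-O(\ln k/k)$ and an additive $kp$. It is asymptotic to $\sqrt{2\gamma np(1-p)k}$ when $p\le 1/2$ and both $k$ and $np/k$ grow.

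## 1. Introduction

We have $k\ge2$ randomized heuristics, or *arms*. Each pull of arm $i$ returns an independent payoff, which exceeds $t$ with unknown probability $p_i(t)$. Write $p^*(t)=\max_i p_i(t)$. Streeter and Smith (2006a) pose two problems about spending $n$ pulls.

**Problem 1:** Make it as likely as possible that some payoff exceeds a hard threshold $t_1$.

**Problem 2:** Collect as many payoffs as possible, in expectation, above an easier threshold $t_2$.

They set Problem 1 aside because the first informative payoff also ends the search. They use Problem 2 as a proxy, on the hypothesis that the same arm is best at both thresholds. For Problem 2 they give the regret bound $6\sqrt{2s(k-1)\ln n}+1/n$, where $s=np^*(t_2)$.

We ask how much payoffs below the target help when the hypothesis is dropped, and how far the regret bound can be lowered. The first question has a nontrivial answer because one instance cannot be hardest at all thresholds. An arm that stays best over a long range reveals itself through near misses. If the best arm changes often, then several arms can reach the target.

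### 1.1. A Taxonomy of Objectives

The *difficulty* of a threshold $t$ is $u=\ln(1/p^*(t))$. The *slowdown* of a strategy at $t$ is the expected number of pulls it needs to exceed $t$, divided by the number $e^u$ that the best arm needs. We study three objectives.

| Problem | Objective to minimize |
|---|---|
| 1, expected time | Slowdown, averaged over difficulties in $(0,L]$ |
| 1, fixed budget | Probability of failure after $Bke^u$ pulls, averaged in the same way |
| 2 | Regret: $s$ minus the expected number of payoffs above the threshold |

An instance is *$H$-stable* if one can choose a best arm for each difficulty in $(0,L]$ so that the choice changes at most $L/H$ times. This is a quantitative form of the Streeter–Smith hypothesis. Define
$$\gamma(H)=\max_{h\ge H}\frac{(1-e^{-h})^2}{h}.$$
The function being maximized increases up to the positive root $h^*=1.256\ldots$ of $e^h=1+2h$ and then decreases. Thus $\gamma(H)=\gamma$ for $H\le h^*$.

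### 1.2. Contributions

First, we solve the averaged forms of Problem 1 for continuous payoff distributions, as $k,L\to\infty$ (Theorems 1 and 2). The minimax average slowdown is $(\gamma+o(1))k$ in general and $(\gamma(H)+o(1))k$ on $H$-stable instances. We also find the limiting minimax failure probability for every fixed $B$. One strategy attains all these limits without knowing the threshold, $B$, $H$ or $L$. The lower bounds hold for every $k$, even for strategies that are told the threshold and its difficulty.

Second, we give an explicit formula that bounds the minimax regret of Problem 2 on both sides, for all $n$, $k$ and known $p^*\in(0,1)$ (Theorems 3 and 4). The other arms are unrestricted. For $p^*\le1/2$ the bounds match as $k$ and $n/k$ grow. The lower bound also applies to strategies that do not know $p^*$, such as that of Streeter and Smith, but our matching strategy uses $p^*$.

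### 1.3. Related Work

Problem 1 is a form of the max $k$-armed bandit problem. Guarantees of matching the best arm rely on tail or dominance assumptions (Carpentier & Valko 2014; Baudry, Russac, & Kaufmann 2022). Threshold Ascent (Streeter & Smith 2006b) avoids such assumptions but has no guarantee of this kind. We borrow its idea of following the highest payoffs seen so far.

The closest lower bound is that of Nishihara, Lopez-Paz, and Bottou (2016). They show that any strategy can be made asymptotically $k$ times slower than the best arm, as measured by the expected best payoff, along a very sparse sequence of horizons. This leaves typical scales open. Our hard instances use their device of assigning rare payoffs to random arms, with geometrically spaced masses. To our knowledge, no earlier strategy is proved to beat the factor $k$ on average without assumptions on the tails.

For Problem 2, Auer et al. (2002) prove the lower bound $\sqrt{nk}/20$ for $n\ge k$, and Audibert and Bubeck (2009) match its order. Qin, Jun, and Zhang (2023) obtain $O(\sqrt{s(1-p^*)k\ln k}+k\ln n)$ without knowing $p^*$. Bubeck, Perchet, and Rigollet (2013) study gap-dependent regret when the best mean is known. None of these results identifies the minimax constant.

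Our lower bound for Problem 2 follows the data-processing method of Garivier, Ménard, and Stoltz (2019). Our strategy is a randomized form of CUSUM switching (Lai et al. 2011), and it is related to the aspiration-level rule of Tamatsukuri and Takahashi (2019). The main new step is to show that unequal inferior arms are asymptotically no harder than identical ones.

## 2. A Near-Miss Algorithm for Problem 1

In this section all payoff distributions are continuous. For $u>0$, let $t_u$ be the largest $t$ with $p^*(t)=e^{-u}$. The map $u\mapsto t_u$ is increasing and right-continuous. Let $\tau_u$ be the number of pulls until a payoff exceeds $t_u$, and put
$$Z_u=\frac{\tau_u}{ke^u},\qquad P(u)=\sum_i p_i(t_u).$$

We treat the losses $\ell(z)=z$ and $\ell(z)=\mathbf 1[z>B]$ together, where $B>0$ is fixed. The objective is
$$A_L=\frac1L\int_0^L\mathbb E\,\ell(Z_u)\,du .$$
Let $\varphi(y)$ be the expected loss of an exponential variable with mean $y$. For the two losses, $\varphi(y)=y$ and $\varphi(y)=e^{-B/y}$ respectively. Both functions are increasing and Lipschitz, and both tend to $0$ as $y\to0$. Define
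$$\Psi(y)=\int_0^y\frac{\varphi(v)}{v}\,dv,\qquad f(h)=\Psi(r)-\Psi\big(r(1-r)\big),\qquad V=\max_{h>0}\frac{f(h)}h,$$
where $r=1-e^{-h}$. Equivalently, $f(h)=\int_0^h\varphi(re^{-v})\,dv$. The maximum exists because $f(h)/h\to0$ as $h\to0$ and as $h\to\infty$. For $\ell(z)=z$ we have $f(h)=(1-e^{-h})^2$ and $V=\gamma$.

Our strategy uses the parameters $\varepsilon=k^{-1/6}$ and $K=\lceil\varepsilon^{-2}\rceil$.

> Procedure **NearMiss**. At each step, independently do one of the following.
> 1. With probability $1-\varepsilon$, *scout*: pull a uniformly random arm and record the payoff.
> 2. Otherwise, draw $j$ uniformly from $\{1,\dots,K\}$ and pull the arm that produced the $j$th highest scouted payoff. If there is no such payoff, pull any arm.

The first lemma shows that finding a near miss from a suitable arm is almost as good as reaching the target. Put $D=\ln(1/\varepsilon)$.

**Lemma 1.** *Fix $M\ge1$. NearMiss satisfies the following bounds, with constants depending only on $M$ and $B$.*

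*(a) For every $u$, $\ \mathbb E\,\ell(Z_u)\le\varphi(e^{-u}/P(u))+O(\varepsilon)$.*

*(b) Let $0<w\le u\le v\le w+D$, and suppose $P(w)\le Me^{-w}$. Call arm $i$ useful at $u$ if $p_i(t_u)\ge e^{-v}$, and let $Q(u)$ be the sum of $p_i(t_w)$ over these arms. Then*
$$\mathbb E\,\ell(Z_u)\le\varphi\big(e^{-u}/Q(u)\big)+O(\varepsilon).$$

*Proof.* We start with (b). A best arm at $t_u$ is useful, so $y=e^{-u}/Q(u)\le1$. Let $\sigma$ be the first step at which scouting obtains a payoff above $t_w$ from a useful arm. It is geometric with parameter $(1-\varepsilon)Q(u)/k$. Put $T=\lceil\varepsilon ke^u\rceil\le2\varepsilon ke^u$.

The expected number of scouted payoffs above $t_w$ through step $\sigma+T$ is at most
$$\frac{P(w)}{Q(u)}+\frac{TP(w)}k\le\frac M\varepsilon+2M .$$
By Markov's inequality, this number exceeds $K$ with probability at most $3M\varepsilon$. As long as it is at most $K$, the payoff from step $\sigma$ is among the $K$ highest. Each later step then exceeds $t_u$ with conditional probability at least $(\varepsilon/K)e^{-v}\ge\varepsilon^4e^{-u}/2$. Hence
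$$\mathbb P[\tau_u>\sigma+T]\le3M\varepsilon+e^{-\varepsilon^5k/2}=O(\varepsilon).$$

After any history, scouting alone reaches the target in at most $ke^u/(1-\varepsilon)$ further steps on average. Therefore $\mathbb E\tau_u\le\mathbb E\sigma+T+O(\varepsilon ke^u)$, which gives $\mathbb EZ_u\le y+O(\varepsilon)$.

For the other loss, put $B'=(1-\varepsilon)(B-3\varepsilon)$. We may assume $B'\ge B/2$, since otherwise $\varepsilon$ is bounded below in terms of $B$. Then
$$\mathbb P[Z_u>B]\le\mathbb P[\sigma>(B-2\varepsilon)ke^u]+O(\varepsilon)\le e^{-B'/y}+O(\varepsilon).$$
Also $e^{-B'/y}-e^{-B/y}\le(B-B')/B'=O(\varepsilon)$ for all $y$. This proves (b).

For (a), let $\sigma$ be the first step at which scouting exceeds $t_u$. It is geometric with parameter $(1-\varepsilon)P(u)/k$, and $\tau_u\le\sigma$. The same estimates of the two losses apply. □

The next lemma shows that, up to boundary terms, the worst spacing of changes in the best arm is a regular one.

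**Lemma 2.** *Let $\alpha>0$ and $\beta\ge0$ satisfy $f(h)\le\alpha h+\beta$ for all $h>0$. Let $a_0<\dots<a_N$, put $S_m=\sum_{l=m}^{N-1}e^{-a_l}$, and suppose $S_0\le Me^{-a_0}$. Then*
$$\sum_{m=0}^{N-1}\int_{a_m}^{a_{m+1}}\varphi(e^{-u}/S_m)\,du\le\alpha(a_N-a_0+\ln M)+\beta(N-1)+\Psi(1).$$

*Proof.* Put $r_m=e^{-a_m}/S_m$. Since $r_{N-1}=1$, the last integral is at most $\Psi(1)$. This settles the case $N=1$. For $m\le N-2$ we have $S_{m+1}=(1-r_m)S_m$, so the $m$th integral equals
$$\Psi(r_m)-\Psi\big(r_{m+1}(1-r_m)\big).$$
We claim that
$$\sum_{m=0}^{N-2}\Psi\big(r_{m+1}(1-r_m)\big)\ge\sum_{m=0}^{N-2}\Psi\big(r_m(1-r_m)\big).\tag{1}$$

Replace $r_{N-1}=1$ by $r_0$ on the left, which cannot increase it. The factors $1-r_m$ are now paired with a permutation of the factors $r_m$. Because $\varphi$ is increasing, $x\mapsto\Psi(e^x)$ is convex. So for positive $a\le a'$ and $b\le b'$,
$$\Psi(ab)+\Psi(a'b')\ge\Psi(ab')+\Psi(a'b).$$
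Repeated exchanges show that the sum is smallest when the two lists are oppositely ordered, that is, when $r_m$ is paired with $1-r_m$. This proves (1).

The first $N-1$ integrals therefore total at most $\sum_{m\le N-2}f(h_m)$, where $h_m=-\ln(1-r_m)$. Finally,
$$\sum_{m\le N-2}h_m=\ln(S_0/S_{N-1})\le a_N-a_0+\ln M.\qquad\square$$

**Theorem 1.** *Let $k\ge2$ and $L\ge1$. On every instance with continuous payoff distributions, and for both losses, NearMiss satisfies*
$$A_L\le V+O\!\left(\frac1{\ln k}+\frac1L\right).$$
*If $\ell(z)=z$ and the instance is $H$-stable, then $V$ can be replaced by $\gamma(H)$. The constants depend only on $B$ and $H$.*

*Proof.* Take $\alpha$ and $\beta$ as in Lemma 2, and choose $M\ge1$ with $\varphi(1/M)\le\alpha$. Fix a best arm $i(u)$ for each $u$. In the stable case, choose it to change at most $L/H$ times.

By Lemma 1(a), difficulties below $1$ contribute $O(1)$ to $LA_L$. Cut $[1,L]$ into at most $L/D+1$ blocks of length at most $D$, and consider a block with right endpoint $v$. Let $w$ be its first point with $P(w)\le Me^{-w}$. Right-continuity gives a first such point if there is any. If there is none, put $w=v$. At points of the block before $w$, Lemma 1(a) bounds the expected loss by $\alpha+O(\varepsilon)$.

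If $w<v$, put $a_0=w$. Given $a_m<v$, choose an arm $i_m$ that equals $i(u)$ along a sequence of points $u>a_m$ tending to $a_m$. With usefulness as in Lemma 1(b), set
$$a_{m+1}=\sup\{u\in[w,v]: i_m\text{ is useful at }u\}.$$
Best arms are useful, so $a_{m+1}>a_m$. The supremum depends only on the arm, so the arms $i_m$ are distinct and the construction ends at some $a_N=v$.

Along the chosen sequence, $p_{i_m}(t_w)\ge p_{i_m}(t_u)=e^{-u}$. Hence $p_{i_m}(t_w)\ge e^{-a_m}$, and $S_0\le P(w)\le Me^{-w}$. For $u\in(a_m,a_{m+1})$ the arms $i_m,\dots,i_{N-1}$ are all useful, so $Q(u)\ge S_m$. Lemmas 1(b) and 2 now give
$$\int_w^v\mathbb E\,\ell(Z_u)\,du\le(\alpha+O(\varepsilon))(v-w)+\beta(N-1)+O(1).$$
Summing over the blocks with $(\alpha,\beta)=(V,0)$ proves the first claim. It also proves the second when $H\le h^*$.

For $H>h^*$, let $\alpha h+\beta$ be the tangent at $H$ to $f(h)=(1-e^{-h})^2$. Then $\alpha>0$, and $\beta\ge0$ because $f(h)/h$ is decreasing at $H$. The function $f$ is concave on $[\ln2,\infty)$, so the tangent lies above it there. On $[0,\ln2]$, $f$ is convex and lies below the tangent at both endpoints. Thus Lemma 2 applies.

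The function $i(u)$ takes at least $N$ values in $(w,v)$, so the terms $N-1$ total at most $L/H$ over all blocks. The leading term of the bound on $A_L$ is therefore $\alpha+\beta/H=f(H)/H=\gamma(H)$. □

We now show that none of these limits can be lowered.

**Theorem 2.** *Let $k\ge2$ and $L\ge1$, and fix either loss. For every strategy, even one that receives $u$ and $t_u$ as input, there is an instance with continuous payoff distributions on which $A_L\ge V-O(1/L)$. For $\ell(z)=z$ there is an $H$-stable such instance on which $A_L\ge\gamma(H)-O(1/L)$. The constants depend only on $B$ and $H$.*

*Proof.* Fix $h>0$. Put $r=1-e^{-h}$, $x_m=e^{-hm}$ and $Y_m=\sum_{l\ge m}x_l=x_m/r$. Let $m_0$ be the least integer with $Y_{m_0-1}\le1/4$. For $m\ge m_0$, draw independent uniform labels $j_m\in\{1,\dots,k\}$. Give arm $j_m$ density $x_m$ on the cell $(m,m+1)$. Spread the remaining mass of each arm uniformly over $(0,1)$.

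Fix $m\ge m_0$ and $u\in(hm,h(m+1)]$. Since $p^*(m)\ge x_m>e^{-u}$, we have $t_u>m$. Condition on the labels $j_l$ with $l<m$, and on the partition of $\{m,m+1,\dots\}$ into classes of equal labels. This determines $t_u$. By symmetry, $y_i=p_i(m)$ has conditional mean $Y_m/k$ for every $i$.

Let $\mathbb E_0$ refer to running the strategy, with the same input, after all mass above $m$ has been spread uniformly over $(0,1)$. This modified instance is determined by the conditioning. In it, arm $i$ has mass $b_i\ge3/4$ on $(0,1)$.

Among the first $n$ pulls, let $n_i$ count those of arm $i$, and let $N_i$ count those of arm $i$ that land in $(0,1)$. Then $\mathbb E_0N_i=b_i\mathbb E_0n_i$. Given all the labels, a change of measure shows that the probability of seeing no payoff above $m$ is
$$\mathbb E_0\prod_i(1-y_i/b_i)^{N_i}\ \ge\ \exp\Big(-(1+2Y_m)\sum_iy_i\,\mathbb E_0n_i\Big).$$
The inequality uses Jensen's inequality and
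$$-b_i\ln(1-y_i/b_i)\le\frac{y_i}{1-4Y_m/3}\le(1+2Y_m)y_i,$$
which holds because $y_i\le Y_m\le1/4$. Average over the labels and apply Jensen's inequality again to get
$$\mathbb P[\tau_u>n]\ge\exp\big(-(1+2Y_m)Y_mn/k\big)\qquad\text{for all }n.$$

On the random instance, $Z_u$ therefore stochastically dominates an exponential variable with mean $re^{-(u-hm)}/(1+2Y_m)$. Since $\varphi$ is Lipschitz,
$$\int_{hm}^{h(m+1)}\mathbb E\,\ell(Z_u)\,du\ge f(h)-O(Y_m).$$
The $Y_m$ are summable and losses are nonnegative. So $A_L$ has mean at least $f(h)/h-O(1/L)$ over the labels, and some choice of labels achieves this bound. Maximizing over $h$ proves the first claim.

Every instance in the construction is $h$-stable. Indeed, one arm is best at all thresholds up to $m_0$. Within cell $m$ only $p_{j_m}(t)$ varies, so each cell requires at most one change of best arm. Only cells with $Y_m\ge e^{-L}$ begin below $t_L$, and there are at most $L/h$ of them because $Y_m\le e^{-h(m-m_0+1)}$. Maximizing over $h\ge H$ proves the second claim. □

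## 3. A Stay-or-Switch Algorithm for Problem 2

Now fix one threshold and write $p_i$ for the success probability of arm $i$. For $p\in(0,1)$, let $R(n,k,p)$ be the smallest regret that a strategy can guarantee on all instances with $\max_ip_i=p$. Put $k'=k-1$, and define
$$\chi(y)=\frac{1-e^{-y}}y,\qquad d(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},$$
with $\chi(0)=1$. We compare $R$ with
$$G=\max_{0\le q\le p}\ n(p-q)\,\chi\!\left(\frac{n\,d(q,p)}{k'}\right).\tag{2}$$

Let $q$ be a maximizer. The expression in (2) vanishes at $p$, and its derivative tends to $+\infty$ at $0$, so $0<q<p$. Set
$$\lambda=\ln\frac{p(1-q)}{q(1-p)},\qquad c=\frac1\lambda\ln\frac{1-q}{1-p}.$$
For an outcome $X\in\{0,1\}$, the log-likelihood ratio of $p$ against $q$ is $\lambda(X-c)$. It follows that
$$\mathbb E_p\,e^{-\lambda(X-c)}=1,\qquad d(q,p)=\lambda(c-q),\qquad q<c<p.\tag{3}$$

> Procedure **StayOrSwitch**$(n,c)$:
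> 1. Select a uniformly random arm and set $z\leftarrow0$.
> 2. For each of the $n$ pulls:
>    - (a) Pull the selected arm, observe $X\in\{0,1\}$, and set $z\leftarrow z+X-c$.
>    - (b) If $z<0$, call $\delta=-z$ a *shortfall* and reset $z\leftarrow0$. Then, with probability $\delta/c$, select an arm afresh, uniformly from all $k$.

A *visit* is the sequence of pulls between two selections. For the analysis we let the procedure run forever.

**Lemma 3.** *A visit to an arm with success probability $p$ is endless with probability $\pi\ge\lambda c/(1+\lambda c)$.*

*Proof.* Consider the process that equals $e^{-\lambda z}$ during the visit and $1+\lambda c$ once the visit has ended. By (3), step (a) preserves its mean. Step (b) replaces $e^{\lambda\delta}$ by a variable with mean $(\delta/c)(1+\lambda c)+1-\delta/c=1+\lambda\delta$, which is no larger. The process is thus a nonnegative supermartingale starting at $1$, and $(1-\pi)(1+\lambda c)\le1$. □

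The next lemma compares a random time with an exponential one. Its hypothesis is known as "new worse than used."

**Lemma 4.** *Let $T\in[0,\infty]$ satisfy $\mathbb P[T>a+b]\ge\mathbb P[T>a]\,\mathbb P[T>b]$ for all $a,b\ge0$. If $\mathbb P[T>n]=e^{-y}>0$, then $\mathbb E\min(n,T)\le n\chi(y)$.*

*Proof.* On $[0,1]$, the function $g(x)=-\ln\mathbb P[T>nx]$ is finite, nondecreasing and subadditive. Its integral $\Gamma(x)=\int_0^xg$ satisfies
$$2\Gamma(x)=\int_0^x\big(g(v)+g(x-v)\big)\,dv\ge xg(x).$$
So $\Gamma(x)/x^2$ is nonincreasing, and $\Gamma(x)\ge x^2\Gamma(1)\ge yx^2/2$. By convexity of the exponential,
$$\int_0^1\big(e^{-yx}-e^{-g(x)}\big)\,dx\ge\int_0^1e^{-g(x)}\big(g(x)-yx\big)\,dx .$$
The right side is nonnegative, because $e^{-g}$ is positive and nonincreasing and $g(x)-yx$ has nonnegative integral over every initial interval. The left side equals $\chi(y)-\mathbb E\min(n,T)/n$. □

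**Theorem 3.** *For all $n\ge1$, $k\ge2$ and $p\in(0,1)$, StayOrSwitch has regret at most $G+(k-1)p$ on every instance with $\max_ip_i=p$.*

*Proof.* Designate one best arm and call the other $k'$ arms *ordinary*. Delete all finite visits to the designated arm. Each remaining visit is an endless visit to that arm with probability $\eta=\pi/(k'+\pi)$, and is otherwise a visit to a uniformly random ordinary arm.

We can therefore generate the ordinary pulls as follows. Take i.i.d. ordinary visits with lengths $\nu_1,\nu_2,\ldots\in[1,\infty]$. Keep the first $N$ of them, where $N$ is independent of the visits and $\mathbb P[N=j]=\eta(1-\eta)^j$ for $j\ge0$. The number of ordinary pulls is $T=\nu_1+\dots+\nu_N$.

Geometric sums satisfy the hypothesis of Lemma 4 (Brown 1990). Indeed, given $T>a$, the part of the sum after the first term that takes it above $a$ is an independent copy of $T$. Write $\mathbb P[T>n]=e^{-y}$. This probability is positive because $T\ge N$.

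The ordinary pulls made within the budget are among the first $\min(n,T)$ ordinary pulls, and all gaps $p-p_i$ are nonnegative. Given $N$, the number $\min(n,T)$ is a bounded stopping time for the sequence of ordinary pulls. Hence the regret is at most
$$(p-c)\,\mathbb E\min(n,T)+\mathbb E\sum(c-X),\tag{4}$$
where the sum runs over those $\min(n,T)$ pulls.

The sum equals the total shortfall minus the final value of $z$, which is nonnegative. A shortfall $\delta$ ends its visit with probability $\delta/c$. The expected total shortfall is therefore $c\,\mathbb EJ$, where $J$ counts the visits completed in those pulls. Now
$$\mathbb EJ=\sum_{j\ge1}(1-\eta)^j\,\mathbb P[\nu_1+\dots+\nu_j\le n]=\frac{\mathbb P[T\le n]}\eta-1\le\frac{k'}\pi(1-e^{-y}).$$
By Lemmas 3 and 4, expression (4) is at most
$$F(y)\chi(y)+k'c,\qquad\text{where }F(y)=n(p-c)+\frac{k'y}\lambda .$$

It remains to show that $F(y)\chi(y)\le G$ for all $y\ge0$. Put $y_0=n\,d(q,p)/k'$. By (3), $F(y_0)=n(p-q)$, so $F(y_0)\chi(y_0)=G$. Since $\partial d/\partial q=-\lambda$, stationarity of (2) at $q$ reads
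$$\frac{k'}\lambda\chi(y_0)+n(p-q)\chi'(y_0)=0,$$
that is, $(F\chi)'(y_0)=0$. The function $1/\chi(y)=\frac y2+\frac y2\coth\frac y2$ is convex, because $(x\coth x)''=2(x\coth x-1)/\sinh^2x\ge0$. So $G/\chi-F$ is convex, and both it and its derivative vanish at $y_0$. It is therefore nonnegative. □

**Theorem 4.** *For all $n\ge1$, $k\ge2$ and $p\in(0,1)$,*
$$R(n,k,p)\ge\Big(1-\frac1k\Big)k^{-1/(k-1)}\,G .$$

*Proof.* Use payoffs in $\{0,1\}$ and draw an arm $I$ uniformly. Under $\mathbb P_1$, arm $I$ has success probability $p$ and the others have $q$. Under $\mathbb P_0$, every arm has $q$.

Consider the joint law of $I$, the first $j$ pulls and payoffs, and the next choice of arm. Under $\mathbb P_0$ each pull selects $I$ with probability $1/k$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=j\,d(q,p)/k$ for this law.

Let $e_j$ be the probability under $\mathbb P_1$ that pull $j+1$ misses $I$. Under $\mathbb P_0$ that probability is $k'/k$. By data processing,
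$$\frac{j\,d(q,p)}k\ge d\Big(\frac{k'}k,e_j\Big)\ge\frac{k'}k\ln\frac{k'}{ke_j}-\frac{\ln k}k .$$
Thus $e_j\ge(k'/k)\,k^{-1/k'}e^{-j\,d(q,p)/k'}$. The regret under $\mathbb P_1$ is $(p-q)\sum_{j=0}^{n-1}e_j$. Bounding the sum of exponentials below by the integral over $[0,n]$ gives the claim. □

**Corollary 1.** *Let $p\le1/2$ and $s=np$. Then*
$$R(n,k,p)\le\sqrt{2\gamma s(1-p)(k-1)}+(k-1)p .$$
*If $k\to\infty$ and $n/k\to\infty$, then $R/G\to1$. In this limit:*

*(a) if $s/k\to\infty$, then $R=(1+o(1))\sqrt{2\gamma s(1-p)k}$;*

*(b) if $s/k\to\rho\in(0,\infty)$, then $R/s\to\max_{0\le\theta\le1}(1-\theta)\,\chi\big(\rho(1-\theta+\theta\ln\theta)\big)$.*

*Proof.* For $0\le\Delta\le p\le1/2$, Taylor's theorem and the chi-square bound give
$$\frac{\Delta^2}{2p(1-p)}\le d(p-\Delta,p)\le\frac{\Delta^2}{p(1-p)} .$$
Since $\chi$ is decreasing and $x\chi(x)^2\le\gamma$, the left inequality gives $G\le\sqrt{2\gamma s(1-p)k'}$. The right inequality, with $\Delta=p\min(1,\sqrt{k'/s})$, gives $G\ge\chi(2)\min(s,\sqrt{sk'})$. Hence $k'p=o(G)$ when $n/k\to\infty$, and Theorems 3 and 4 give $R/G\to1$.

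For (a), take $\Delta^2=2h^*p(1-p)k'/n$. Then $\Delta=o(p)$, so the left inequality is asymptotically an equality, and so is our upper bound on $G$. For (b), we have $p\to0$, and $d(\theta p,p)/p\to1-\theta+\theta\ln\theta$ uniformly in $\theta$. □

## 4. Numerical Evaluation

The table evaluates our formulas for Problem 1 in the limit $k,L\to\infty$. The worst case for random selection is an instance in which one arm's payoffs always exceed those of the others.

| Worst-case average | Random selection | Optimal strategy |
|---|---|---|
| Slowdown | $k$ | $0.407k$ |
| Slowdown on 10-stable instances | $k$ | $0.100k$ |
| Failure probability with $B=1$ | $0.37$ | $0.09$ |

For Problem 2, the sharp constant is $\sqrt{2\gamma}=0.9025\ldots$. Taking $p=1/2$ gives the lower bound $(0.451-o(1))\sqrt{nk}$ for the classical Bernoulli bandit as $k,n/k\to\infty$.

The experiments of Streeter and Smith (2006a) use $k=6$ and $n=10{,}000$, with a threshold calibrated to a 5% success rate. At $p=0.05$, their regret bound is about $1288$, which exceeds $s=500$. Theorems 3 and 4 place the minimax regret between $24$ and $44$. In particular, StayOrSwitch collects at least 91% of the best arm's expected successes on every such instance.

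## Future Work

Two questions remain open.

**Few arms.** Our bounds meet only as $k\to\infty$, and the error term in Theorem 1 decays slowly. We have not determined either minimax value for fixed $k$.

**Unknown success probability.** StayOrSwitch is tuned using $p^*$. We have not determined the best constant in Problem 2 for a single strategy that must handle every value of $p^*$.

## References

Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *Proceedings of COLT*, 217–226.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Baudry, D.; Russac, Y.; and Kaufmann, E. 2022. Efficient algorithms for extreme bandits. In *Proceedings of AISTATS*. arXiv:2203.10883.

Brown, M. 1990. Error bounds for exponential approximations of geometric convolutions. *Annals of Probability* 18(3):1388–1402.

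Bubeck, S.; Perchet, V.; and Rigollet, P. 2013. Bounded regret in stochastic multi-armed bandits. In *Proceedings of COLT*.

Carpentier, A., and Valko, M. 2014. Extreme bandits. In *Advances in Neural Information Processing Systems 27*.

Garivier, A.; Ménard, P.; and Stoltz, G. 2019. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research* 44(2):377–399.

Lai, L.; Poor, H. V.; Xin, Y.; and Georgiadis, G. 2011. Quickest search over multiple sequences. *IEEE Transactions on Information Theory* 57(8):5375–5386.

Nishihara, R.; Lopez-Paz, D.; and Bottou, L. 2016. No regret bound for extreme bandits. In *Proceedings of AISTATS*. arXiv:1508.02933.

Qin, H.; Jun, K.-S.; and Zhang, C. 2023. Kullback-Leibler Maillard sampling for multi-armed bandits with bounded rewards. In *Advances in Neural Information Processing Systems 36*. arXiv:2304.14989.

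Streeter, M. J., and Smith, S. F. 2006a. Selecting among heuristics by solving thresholded k-armed bandit problems. Carnegie Mellon University.

Streeter, M. J., and Smith, S. F. 2006b. A simple distribution-free approach to the max k-armed bandit problem. In *Proceedings of the 12th International Conference on Principles and Practice of Constraint Programming*.

Tamatsukuri, A., and Takahashi, T. 2019. Guaranteed satisficing and finite regret: Analysis of a cognitive satisficing value function. arXiv:1812.05795.
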